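# Annealing and the Symmetry of Optimal Quantizers of a Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much of the permutation symmetry of Deterministic Annealing survives at a global maximum, for a standard scalar Gaussian source with squared error distortion. Let the number of classes $N$ tend to infinity, with $\beta$ bounded and above its critical value $1/2$. Then all but $O(\log N)$ of the classes coincide in $(1+o(1))\,\beta(4\beta-1)^{-1/2}\log N$ groups, whose rescaled codewords follow the semicircle law. The result is uniform down to the critical value, so the first bifurcation creates about $\frac12\log N$ groups at once. For the Information Distortion of a Gaussian pair we prove the corresponding lower bound on the number of distinct classes.

## 1 Introduction

We study the solutions of the Deterministic Annealing problem [2]

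$$\max_{q,\,c}\; H(Y_N|Y)-\beta\,E(Y-c_{Y_N})^2, \tag{1}$$

where $Y$ is a standard Gaussian variable, $q(i|y)$ is a stochastic quantizer with output $Y_N\in\{1,\dots,N\}$, and $c_1,\dots,c_N$ are real codewords. Logarithms are natural.

Parker, Gedeon and Dimitrov [1] place this cost function in a family of $S_N$-invariant problems. For finite sources they show that, at a generic bifurcation, a solution with symmetry $S_M$ gives off branches with symmetry $S_{M-1}$. Branches on which $M$ identical classes divide into two groups are treated in [3]. These results are local. We ask which symmetry the *global* maximizer has.

Adapting the terms of [1], we call a class *resolved* if it differs from every other class. The remaining classes form $g$ *unresolved groups* of identical classes, of sizes $N_1,\dots,N_g\ge2$. The symmetry of the quantizer is then

$$S_{N_1}\times\dots\times S_{N_g}. \tag{2}$$

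**Theorem 1** *Fix $\mathcal B<\infty$. For each $N$ choose any $\beta\in(\frac12,\mathcal B]$ and any global maximizer of (1). Put $r=1-\frac1{2\beta}$, and write the codeword of the $j$th unresolved group as $s_j\sqrt{2r\log N}$. The following hold as $N\to\infty$.*

*(a) The number of unresolved groups is*
$$g=(1+o(1))\,\frac{\beta}{\sqrt{4\beta-1}}\,\log N,$$
*and at most $(1+o(1))g$ classes are resolved.*

*(b) The empirical distribution of $s_1,\dots,s_g$ converges to the semicircle law $\frac2\pi\sqrt{1-s^2}\,ds$. Every codeword satisfies $|c_i|\le(1+o(1))\sqrt{2r\log N}$.*

*(c) All but $o(g)$ of the groups have size $N_j=N^{1-s_j^2+o(1)}$.*

The uniform quantizer loses stability at $\beta^*=\frac12$ [2]. Since $\beta$ may depend on $N$ in any way, Theorem 1 is uniform in $\beta$ and describes this bifurcation.

**Corollary 2** *Given $\epsilon>0$, there are $N_0$ and $\beta_1>\frac12$ such that every maximizer of (1) with $N\ge N_0$ and $\frac12<\beta<\beta_1$ has $|g/\log N-\frac12|<\epsilon$. For fixed $N\ge N_0$ these maximizers tend to the uniform quantizer as $\beta\downarrow\frac12$.*

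So for large $N$ the optimum leaves the uniform quantizer continuously, but not along a branch with two groups.

Rose [4] showed that the optimal reproduction for squared error is discrete unless the Shannon lower bound is tight. For our source the bound is tight, and the clustering in Theorem 1 is caused by the finite number of classes. Repeated nodes are known to occur in optimal equal weight quadrature [5]. The closest counting results that we know concern other problems, namely the amplitude constrained Gaussian channel [6] and maximum likelihood for Gaussian mixtures [7]. They bound the number of atoms by counting zeros of an analytic function, and they do not determine a leading constant. We use the same idea, together with the variation diminishing step of [6], and obtain the constant from the exact growth rate of the function. Gauss quadrature and moment matrices were applied to the approximation of a Gaussian by finite mixtures in [8, 9], and rescaled Gauss–Hermite rules appear in [10].

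Section 2 rewrites the cost functions and states our result for the Information Distortion. Section 3 contains the estimates, which are assembled in section 4.

## 2 The cost functions

Both problems reduce to approximating the standard Gaussian measure $\gamma$ by a mixture of Gaussians of variance $1-r$. For $0<r<1$ set

$$\kappa=\sqrt{1-r^2},\qquad \omega=\frac{r}{1+\kappa},\qquad \ell=\frac{\log N}{2\kappa}. \tag{3}$$

Then $r=2\omega/(1+\omega^2)$, so $\omega\le r\le2\omega$. The parameter $r$ may depend on $N$, but always $r\le r_1$ for a fixed $r_1<1$, and hence $\omega\le\omega_1<1$. Constants $C$ and all $o(\cdot)$ terms are uniform in $r\in(0,r_1]$.

### 2.1 Deterministic Annealing

The density of $\mathcal N(\sqrt{r\kappa}\,t,1-r)$ with respect to $\gamma$ is

$$M(t,y)=\frac1{\sqrt{1-r}}\exp\frac{2\sqrt{r\kappa}\,ty-r(\kappa t^2+y^2)}{2(1-r)}. \tag{4}$$

Write $TG(t)=\int M(t,y)G(y)\,d\gamma(y)$ and $f_\mu(y)=\int M(t,y)\,d\mu(t)$. Note that $(TG)'=\sqrt{r\kappa}\,T(G')$, and that $f_{\mu_*}=1$ for $\mu_*=\mathcal N(0,1/\kappa)$. For a probability measure $\mu$ let

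$$K(\mu)=-\int\log f_\mu\,d\gamma,\qquad \mathcal H(\mu)^2=\int(\sqrt{f_\mu}-1)^2d\gamma\le K(\mu). \tag{5}$$

In (1) take $r=1-\frac1{2\beta}$, so that $\ell=\beta(4\beta-1)^{-1/2}\log N$. Put $c_i=\sqrt{r\kappa}\,t_i$ and $\mu=\frac1N\sum_i\delta_{t_i}$. For given codewords the best quantizer is

$$q(i|y)=\frac{M(t_i,y)}{Nf_\mu(y)}, \tag{6}$$

and its value is $E\log\sum_ie^{-\beta(Y-c_i)^2}=\log N+\frac12\log(1-r)-\frac12-K(\mu)$.

Thus (1) asks for the $N$ points which minimize $K$, and two classes are identical exactly when their points coincide. A maximizer exists, since the value is upper semicontinuous on $[-\infty,\infty]^N$ and a codeword at infinity is worse than a finite one.

### 2.2 Information Distortion

Let $X$ and $Y$ be standard and jointly Gaussian with correlation $\rho\in(0,1)$. The Information Distortion problem [1] is

$$\max_q\;H(Y_N|Y)+\beta I(X;Y_N). \tag{7}$$

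The objective is weakly upper semicontinuous on the weakly compact set of quantizers in $L^2(\gamma)^N$, so a maximizer exists.

**Theorem 3** *Fix $\rho$ and $\mathcal B<\infty$. For $\rho^{-2}<\beta\le\mathcal B$ put $r=(\beta-\rho^{-2})/(\beta-1)$. As $N\to\infty$, uniformly in $\beta$, every global maximizer of (7) has at least $(1-o(1))\log N/(2\sqrt{1-r^2})$ distinct classes.*

To compare (7) with (1), let $a=\rho^{-2}-1$, so that $X/\rho$ is $Y$ plus independent noise of variance $a$. For a law $\pi$ write $\pi^s=\pi*\mathcal N(0,s)$ and

$$L_s=KL\big(\pi^s\,\|\,\mathcal N(c,1-r+s)\big),\qquad \Theta(\pi)=L_0-\beta L_a .$$

Since $\beta(1-r)=1-r+a$, the second moments cancel in $\Theta$. Hence $\Theta(\pi)$ does not depend on $c$. Up to a constant it equals $\beta\,\mathrm{ent}(\pi^a)-\mathrm{ent}(\pi)$, where ent is differential entropy.

Let $p_i$ be the probability of class $i$, and let $\pi_i$ be the law of $Y$ given that class. The objective in (7) is then a constant minus

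$$\Gamma(q)=\sum_ip_i\log(Np_i)+\sum_ip_i\Theta(\pi_i).$$

For the quantizer (6), the bound $\Theta(\pi_i)\le KL(\pi_i\|\mathcal N(c_i,1-r))$ and the chain rule give

$$\Gamma(q)\le K(\mu). \tag{8}$$

## 3 Counting the classes

Let $h_n$ be the orthonormal Hermite polynomials of $\gamma$. They satisfy $th_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$ and $h_n'=\sqrt n\,h_{n-1}$ [11], and $|h_n(t)|\le e^{t^2/4}$ for real $t$ [12]. For $0<\lambda<1$ and complex $x,y$, Mehler's formula [11] is

$$\sum_n\lambda^nh_n(x)h_n(y)=\frac1{\sqrt{1-\lambda^2}}\exp\frac{2\lambda xy-\lambda^2(x^2+y^2)}{2(1-\lambda^2)}. \tag{9}$$

Taking $y=\bar x$ gives

$$|h_n(x)|^2\le\frac{\lambda^{-n}}{\sqrt{1-\lambda^2}}\exp\Big(\frac{\lambda(\mathrm{Re}\,x)^2}{1+\lambda}+\frac{\lambda(\mathrm{Im}\,x)^2}{1-\lambda}\Big). \tag{10}$$

The zeros of $h_n$, divided by $2\sqrt n$, lie in $(-1,1)$, and their limit distribution is the semicircle law $\varsigma$ [13]. As the leading coefficient of $h_n$ is $(n!)^{-1/2}$, it follows that

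$$\tfrac1n\log\big|h_n\big(\sqrt n(\xi+\xi^{-1})\big)\big|=\log|\xi|+\tfrac12\mathrm{Re}(1+\xi^{-2})+o(1), \tag{11}$$

uniformly on $|\xi|\ge1+\eta$ for each $\eta>0$.

### 3.1 Expansion of the mixture

Let $b^2=(1+\omega)/(1-\omega)$ and $v(t)=e^{-(1-\kappa)t^2/2}$, so that $v\,d\mu_*=\sqrt\kappa\,d\gamma$. Define

$$u_n(t)=h_n(\sqrt2\,t)\,v(t),\qquad \psi_n(y)=\sqrt b\,h_n(by)\,e^{-(b^2-1)y^2/4}.$$

The $\psi_n$ form an orthonormal basis of $L^2(\gamma)$, and $|u_n(t)|\le e^{\kappa t^2/2}$. Apply (9) with $\lambda=\sqrt\omega$, and compare the coefficients of $t^2$, $ty$ and $y^2$ with those in (4). This gives

$$M(t,y)=A\sum_n\omega^{n/2}u_n(t)\psi_n(y),\qquad A^2=\frac{1-\omega}{b(1-r)}.$$

In particular $T\psi_n=A\omega^{n/2}u_n$. For a finite positive measure $\mu$ of compact support put

$$e_n=\int u_n\,d(\mu-\mu_*),\qquad \Sigma=\int e^{\kappa t^2/2}d\mu .$$

The generating function of the $h_n$ shows that $\int u_n\,d\mu_*=\sqrt{\kappa/n!}\int t^nd\gamma\in[0,1]$. Therefore

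$$f_\mu-1=A\sum_n\omega^{n/2}e_n\psi_n,\qquad |e_n|\le\Sigma+1. \tag{12}$$

By (10) the series converges locally uniformly on $\mathbb C$.

**Lemma 4** *Let $\mu$ be a probability measure of compact support with $\mathcal H(\mu)\le\omega^m$, and let $\tilde u_n$ be a primitive of $u_n$. Then*

$$|e_n|\le C\omega^{m-n/2}\quad(n\le2m),\qquad \Big|\int\tilde u_n\,d(\mu-\mu_*)\Big|\le C\sqrt m\,\omega^{m-(n+1)/2}\quad(n<2m).$$

*Proof.* Write $f_\mu-1=2(\sqrt{f_\mu}-1)+(\sqrt{f_\mu}-1)^2$. For bounded $G$ this gives

$$\Big|\int TG\,d(\mu-\mu_*)\Big|=\Big|\int G\,(f_\mu-1)\,d\gamma\Big|\le2\|G\|_{L^2(\gamma)}\,\omega^m+\|G\|_\infty\,\omega^{2m}.$$

By (10) with $\lambda=\omega\frac{n+1}{n+2}$ we have $\psi_n(y)^2\le C\omega^{-n}e^{-\omega y^2/(n+2)}$. The choice $G=\psi_n$ gives the first bound.

For the second, let $G$ be the primitive of $\psi_n$ with $\int G\,d\gamma=0$. The Gaussian Poincaré inequality gives $\|G\|_{L^2(\gamma)}\le1$. Also $\|G\|_\infty\le\int|\psi_n|\,dy\le C\sqrt{n+1}\,\omega^{-(n+1)/2}$. Finally, $TG/(A\omega^{n/2}\sqrt{r\kappa})$ is a primitive of $u_n$, and $r\ge\omega$. ∎

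Let $k\to\infty$. We call a sequence of positive measures $\nu$ *$k$-accurate* if $\int Q^2d\nu=(1+o(1))\int Q^2d\gamma$ uniformly over real polynomials $Q$ of degree at most $k$. Part (ii) below is a form of the classical separation theorem for Gauss nodes [11].

**Lemma 5** *(i) If $|e_n|\le k^{-2}$ for all $n\le2k$, then $\nu=\kappa^{-1/2}v\mu$ is $k$-accurate. In particular, under the hypothesis of Lemma 4 with $m\to\infty$, it is $m'$-accurate for $m'=\lfloor m-\sqrt m\rfloor$.*

*(ii) For each fixed closed interval $I\subset[-1,1]$, a $k$-accurate measure has at least $(\varsigma(I)-o(1))k$ points of support in $2\sqrt k\,I$.*

*Proof.* (i) We can write

$$h_ih_jv=\sum_{n\le i+j}a_nu_n,\qquad \sum_na_n^2=\frac1{\sqrt\pi}\int h_i^2h_j^2e^{-t^2}dt\le\sqrt2. \tag{13}$$

For $i,j\le k$ the difference $\int h_ih_j\,d\nu-\delta_{ij}=\kappa^{-1/2}\sum a_ne_n$ is therefore $O(k^{-3/2})$. The matrix of these differences has norm $O(k^{-1/2})$.

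(ii) Write $2\sqrt k\,I=[t_0-\varrho,t_0+\varrho]$ and fix $\eta\in(0,1)$. Let $j$ be the number of zeros of $h_k$ within $(1-\eta)\varrho$ of $t_0$. Suppose the interval contains at most $j-2$ points of support. Some $Q\ne0$ of degree at most $k-2$ vanishes at these points and at the other $k-j$ zeros of $h_k$. Then

$$\int(t-t_0)^2Q^2d\nu\ge\varrho^2\int Q^2d\nu,\qquad \int(t-t_0)^2Q^2d\gamma\le(1-\eta)^2\varrho^2\int Q^2d\gamma,$$

the latter by Gauss quadrature. For large $k$ this contradicts accuracy. Now use the limit distribution of the zeros and let $\eta\to0$. ∎

### 3.2 A trial quantizer

From here on $m=\lfloor\ell-2\sqrt\ell\rfloor$, so that $m$ and $m'$ are both $(1-o(1))\ell$.

**Proposition 6** *For large $N$ there is a measure $\mu=\frac1N\sum_{i=1}^N\delta_{t_i}$ with $K(\mu)\le\omega^{2m}$.*

*Proof.* We first construct a measure of Bernstein–Szegő type. We then pass to equal weights by a fixed point argument in the spirit of [14].

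*A measure with a large density.* Let $k=\lfloor\ell-\sqrt\ell\rfloor$. Let $J$ be the Jacobi matrix with zero diagonal and $J_{j-1,j}=\sqrt{\min(j,k)}$ for $j\ge1$. Its spectral measure $\sigma$ at the first basis vector $\mathbf e_0$ is supported in $[-2\sqrt k,2\sqrt k]$.

The moments of $\sigma$ are sums over lattice paths of products of entries of $J$, and the entries $\sqrt j$ would give the moments of $\gamma$. So the moments of $\sigma$ equal those of $\gamma$ up to order $2k$ and never exceed them. Hence

$$\int e^{t^2/2}d\sigma\le e^2\int e^{(1-1/k)t^2/2}d\gamma=e^2\sqrt k .$$

To find the density of $\sigma$, let $x=(z-J)^{-1}\mathbf e_0$, where $z=\sqrt k(\xi+\xi^{-1})$ and $|\xi|<1$. Square summability forces $x_k=\xi x_{k-1}$. Pairing the first $k$ rows of $(z-J)x=\mathbf e_0$ with $h_0(z),\dots,h_{k-1}(z)$ gives

$$\sqrt k\,\big(h_k(z)-\xi h_{k-1}(z)\big)x_{k-1}=1.$$

Pair the same rows with $\bar x_0,\dots,\bar x_{k-1}$, and let $z$ tend to $t\in(-2\sqrt k,2\sqrt k)$. This gives $|\mathrm{Im}\,x_0|=\sqrt k\,|\mathrm{Im}\,\xi|\,|x_{k-1}|^2$, where now $|\xi|=1$. The semicircle law $\varsigma_k$ on $[-2\sqrt k,2\sqrt k]$ has density $|\mathrm{Im}\,\xi|/(\pi\sqrt k)$. Stieltjes inversion therefore yields

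$$\sigma\ge|h_k-\xi h_{k-1}|^{-2}\varsigma_k\ge\tfrac14e^{-t^2/2}\varsigma_k .$$

The measure $\mu_0=\sqrt\kappa\,v^{-1}\sigma$ has $e_n=0$ for $n\le2k$, and $\Sigma\le e^2\sqrt k$. By (12), $\|f_{\mu_0}-1\|_{L^2(\gamma)}\le C\sqrt k\,\omega^k$. The mass of $\mu_0$ is $\int f_{\mu_0}d\gamma$, so its normalization $\mu_1$ obeys a bound of the same form. Moreover $\mu_1\ge\alpha\varsigma_k$ with $\alpha=e^{-2\kappa k}/C$.

*Equal weights.* Let $p=k^2$, and let $w_j$ be the orthonormal polynomials of $\varsigma_k$. They are Chebyshev polynomials of the second kind. On the interval, $|w_j|\le j+1$ and the total variation of $w_j$ is at most $2j(j+1)$.

For $z\in\mathbb R^p$ in the cube $|z_j|\le1/(2p(p+1))$, consider the probability measure

$$\mu^z=\mu_1+\alpha\sum_{j=1}^pz_jw_j\,\varsigma_k\ \ge\ \tfrac\alpha2\,\varsigma_k .$$

Its quantiles $t_i(z)$ at the levels $(i-\frac12)/N$ are continuous in $z$. The midpoint rule errors $E_j(z)=\frac1N\sum_iw_j(t_i(z))-\int w_j\,d\mu^z$ satisfy $|E_j|\le p(p+1)/N$.

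For large $N$ we have $N\alpha\ge e^{2\kappa\sqrt\ell}/C\ge2p^2(p+1)^2$. So $z\mapsto-E(z)/\alpha$ maps the cube into itself, and it has a fixed point by Brouwer's theorem. At that point $\mu=\frac1N\sum\delta_{t_i(z)}$ has the same moments as $\mu_1$ up to order $p$.

By (9), $M(t,y)=\sum r^{n/2}h_n(\sqrt\kappa\,t)h_n(y)$. Hence $\|f_\mu-f_{\mu_1}\|^2_{L^2(\gamma)}\le Ce^{2k}r^{p}$. Since $r\le\omega^{1/C}$, we conclude that $\|f_\mu-1\|_{L^2(\gamma)}^2\le Ck\omega^{2k}$.

*The cost.* We have $K(\mu)=\int(f_\mu-1-\log f_\mu)\,d\gamma$. Where $f_\mu\ge\frac12$ the integrand is at most $(f_\mu-1)^2$. The remaining set has measure at most $\epsilon=Ck\omega^{2k}$, and there the integrand is at most $C(k+y^2)$ by (4). The integral of $y^2$ over such a set is at most $C\epsilon\log(1/\epsilon)$. Thus $K(\mu)\le Ck^2\omega^{2k-1}\le\omega^{2m}$. ∎

### 3.3 The range of the codewords

In sections 3.3 and 3.4, $\mu=\frac1N\sum_{i=1}^N\delta_{t_i}$ is any measure with $K(\mu)\le\omega^{2m}$. By (5), Lemma 4 applies to it.

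**Lemma 7** *We have $\max_i|t_i|\le(2+o(1))\sqrt\ell$ and $\Sigma\le e^{o(\ell)}$.*

*Proof.* For $k\le m'$ let $W(t)=\int_0^tx\,h_k(x)^2v(x)\,dx$. This function is even, nonnegative and increasing in $|t|$. For $t>0$ the tail $\mu_*(t,\infty)$ is at most the density of $\mu_*$ at $t$ divided by $\kappa t$. Hence

$$\int W\,d\mu_*\le\kappa^{-1}\int h_k^2v\,d\mu_*=\kappa^{-1/2}.$$

By the recurrence and (13), $W'$ is a combination of $u_0,\dots,u_{2k+1}$ with coefficients $O(\sqrt m)$. The second bound of Lemma 4 now gives $\int W\,d\mu\le C$.

Fix a small $\tau>0$. By (11) with $\xi=e^\tau$, the contribution of the last unit interval to $W$ gives, as $k\to\infty$,

$$\tfrac1k\log W(2\sqrt k\cosh\tau+1)\ge2\tau+1+e^{-2\tau}-2(1-\kappa)\cosh^2\tau-o(1).$$

The right side is $2\kappa(1+\tau^2)+O(\tau^3)-o(1)$. By Markov's inequality,

$$\mu\{|t|\ge2\sqrt k\cosh\tau+1\}\le C_\tau e^{-\kappa(2+\tau^2)k},\qquad 0\le k\le m'.$$

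For $k=m'$ and large $N$ the bound is less than $e^{-2\kappa\ell}=1/N$, so the set contains no $t_i$. Summing over the regions between consecutive values of $k$ then gives $\Sigma\le\exp(2\ell\sinh^2\tau+o(\ell))$. Both claims follow because $\tau$ is arbitrarily small. ∎

### 3.4 Critical points of the mixture

The next estimate is the source of the constant in Theorem 1.

**Proposition 8** *The function $f_\mu'$ has at most $(2+o(1))\ell$ real zeros.*

*Proof.* The Hermite recurrences give

$$\psi_n'=\frac{b^2+1}{2b}\big(\sqrt n\,\psi_{n-1}-\omega\sqrt{n+1}\,\psi_{n+1}\big).$$

Differentiate (12) and substitute $by=z\sqrt{2m/\omega}$. Up to a factor without zeros, $f'_\mu$ becomes

$$\Phi(z)=\sum_nd_nP_n(z),\qquad d_n=\sqrt{n+1}\,e_{n+1}-\sqrt n\,e_{n-1},\qquad P_n(z)=\omega^{n/2}h_n\big(z\sqrt{2m/\omega}\big).$$

By (4), $\partial_yM(t,y)$ has the sign of $\sqrt\kappa\,t-\sqrt r\,y$. So every real zero of $f_\mu'$ satisfies $\sqrt r\,|y|\le\sqrt\kappa\max|t_i|$. Since $2b^2\omega\kappa/r=(1+\omega)^2$, Lemma 7 places the real zeros of $\Phi$ in

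$$|z|\le1+\omega+o(1). \tag{14}$$

*The coefficients.* By (12) and Lemmas 4 and 7,

$$|d_n|\le\sqrt{n+1}\,e^{o(m)}\quad\text{for all }n,\qquad |d_n|\le C\sqrt m\,\omega^{m-(n+1)/2}\quad\text{for }n<2m. \tag{15}$$

Fix $\eta>0$ and let $k=\lceil(1+\eta)m\rceil$. Suppose that, along a subsequence, $|e_n|\le k^{-2}$ for all $n\le2k$. Lemma 5 would then give a point $t_i\ge(2-o(1))\sqrt k$, contrary to Lemma 7. So for large $N$ some $n\le2k$ has $|e_n|>k^{-2}$.

The definition of $d_n$ implies $|e_n|\le|e_0|+\sum_{j<n}|d_j|$, and $|e_0|\le C\omega^m$. Hence some $j<2k$ has $|d_j|\ge m^{-4}$. Let $n_*$ be the least index with $|d_{n_*}|\ge m^{-4}$. By (15), and because $\eta$ is arbitrary, $n_*=(2+o(1))m$.

*An upper bound.* Fix $R_0\in(\sqrt{\omega_1},1)$. Write $z=\zeta+\omega/\zeta$ with $|\zeta|>\sqrt\omega$. Let $\mathcal E_R$ be the ellipse $|\zeta|=R$, and put

$$V_\omega(z)=\log|\zeta|+\tfrac12\mathrm{Re}(1+\omega\zeta^{-2}).$$

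For $R_0\le R<1$, inequality (10) with $\lambda=\omega/R^2$ reads

$$|P_n|\le CR^{\,n-2m}e^{2mV_\omega}\quad\text{on }\mathcal E_R. \tag{16}$$

Together with (15) this gives

$$|\Phi|\le e^{2mV_\omega+o(m)}\quad\text{on }\mathcal E_R, \tag{17}$$

uniformly for $R$ in compact subsets of $[R_0,1)$. With $\lambda=\omega/R_0^2$, inequality (10) also gives $|P_n(z)|\le CR_0^ne^{Cm|z|^2}$ on all of $\mathbb C$. So $\frac1{2m}\log|\Phi|$ is bounded above on each compact set, uniformly in $N$.

*A lower bound.* Fix $R\in(R_0,1)$. Its ellipse has distance at least $(R-\sqrt{\omega_1})^2$ from $[-2\sqrt\omega,2\sqrt\omega]$. Now take $k=\lceil2(1+\eta)m\rceil$, with $\eta>0$ so small that the zeros of $P_k$ lie inside $\mathcal E_R$ at a distance bounded away from zero.

Let $\sigma_k$ be the Gauss quadrature measure on these zeros, for which $P_0,\dots,P_{k-1}$ are orthonormal. Put $\Phi_k=\sum_{j<k}d_jP_j$ and $P=P_{n_*}$. As a polynomial in $x$, the quotient $(P(z)-P(x))/(z-x)$ is orthogonal to $P$. Cauchy's formula therefore gives

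$$d_{n_*}=\int\Phi_kP\,d\sigma_k=\frac1{2\pi i}\oint_{\mathcal E_R}\frac{\Phi_k(z)}{P(z)}\int\frac{P(x)^2}{z-x}\,d\sigma_k(x)\,dz .$$

The inner integral is bounded, so $\max_{\mathcal E_R}|\Phi_k/P|\ge m^{-4}/C$.

On $\mathcal E_R$, formula (11) applies to $P$ with $\xi=(1+o(1))\zeta/\sqrt\omega$, and it gives $|P|=e^{2mV_\omega+o(m)}$. By (15) and (16), $|\Phi-\Phi_k|\le R^{2\eta m}e^{2mV_\omega+o(m)}$ there. We conclude that

$$\max_{\mathcal E_R}\Big(\tfrac1{2m}\log|\Phi|-V_\omega\Big)\ge-o(1). \tag{18}$$

*The limit.* We use the compactness theorem for subharmonic functions [15, Theorem 4.1.9]. Suppose that subharmonic functions $F_j$ on $\mathbb C$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{loc}$ to a subharmonic function $V$. Along it, $\limsup_j\max_S(F_j-G)\le\max_S(V-G)$ for every compact $S$ and every continuous $G$ on $S$.

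Starting from any subsequence, we may thus assume that $\omega\to\omega_0\in[0,\omega_1]$ and $\frac1{2m}\log|\Phi|\to V$. The function $V_{\omega_0}$ is harmonic on the ring

$$\Omega=\{\zeta+\omega_0/\zeta:R_0<|\zeta|<1\}.$$

By (17), $V\le V_{\omega_0}$ on $\Omega$. By (18), equality holds at some point of $\Omega$. The maximum principle gives $V=V_{\omega_0}$ on all of $\Omega$.

The flux of $V_{\omega_0}$ around the ring is $2\pi$. So the measure $\frac1{2\pi}\Delta V$ gives mass 1 to the open region inside the outer boundary of $\Omega$. By upper semicontinuity $V$ is finite at $\pm(1+\omega_0)$, so the measure has no atom at these two points. The closed segment between them therefore has mass at most 1.

Finally, $\frac1{2\pi}\Delta V$ is the vague limit of the counting measures of the zeros of $\Phi$, divided by $2m$. By (14), $\Phi$ has at most $(1+o(1))2m$ real zeros. ∎

## 4 The symmetry of the maximizer

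We can now prove the theorems. Each step is labelled with the sections on which it rests.

*Proof of Theorem 1.* Let $\mu$ correspond to a maximizer of (1), and let $f=f_\mu$.

**1.** (3.2, 3.3, 3.4) By Proposition 6, $K(\mu)\le\omega^{2m}$, so Lemma 7 and Proposition 8 apply. The codeword $s\sqrt{2r\log N}$ corresponds to $t=2s\sqrt\ell$, for which $e^{\kappa t^2/2}=N^{s^2}$. Lemma 7 thus gives the bound on $|c_i|$ in (b). It also gives $N_j\le N^{1-s_j^2}\,\Sigma\le N^{1-s_j^2+o(1)}$ for every $j$.

**2.** (2.1) Let $U=T(1/f)$. The function $1/f$ and its derivatives are $O\big(\exp(\frac{ry^2}{2(1-r)}+C_\mu|y|)\big)$, so $U$ is finite and analytic. Since $\partial K/\partial t_i=-U'(t_i)/N$, every $t_i$ is a zero of $U'$.

If $t_i=t_{i'}$ with $i\ne i'$, replace these two points by $t_i\pm\epsilon$. The second derivative of $K$ at $\epsilon=0$ is $-2U''(t_i)/N$. Hence $U''\le0$ at every unresolved group.

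**3.** (3.4) We have $U'=-\sqrt{r\kappa}\,T(f'/f^2)$. By (4) this is a nonvanishing factor times an everywhere convergent Laplace transform of a function with the sign of $f'$. By Descartes' rule for Laplace transforms [16], the number $Z$ of real zeros of $U'$, counted with multiplicity, is at most the number of sign changes of $f'$. So $Z\le(2+o(1))\ell$, and there are at most $Z$ distinct classes.

We claim that $Z\ge2g-1$. Suppose that $U''<0$ at $g_1$ of the groups and $U''=0$ at the other $g_2$. These points contribute at least $g_1+2g_2$ zeros. Strictly between two consecutive groups of the first kind, $U'$ passes from negative to positive, so it has an odd number of zeros there. We have counted an even number there, so each such gap contributes one more. This proves the claim, and hence $g\le(1+o(1))\ell$.

**4.** (3.1) Call an atom $t$ *heavy* if $\mu\{t\}\ge\ell^{-3}e^{-\kappa t^2/2}$. By Lemma 5(i), $\nu=\kappa^{-1/2}v\mu$ is $m'$-accurate. For $\deg Q\le m'$, the bound $|h_n|\le e^{t^2/4}$ gives

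$$Q(t)^2v(t)\le(m'+1)\,e^{\kappa t^2/2}\int Q^2d\gamma .$$

By step 3 there are $O(\ell)$ atoms. Removing those which are not heavy thus changes $\int Q^2d\nu$ by $O(\ell^{-1})\int Q^2d\gamma$, and the remaining measure is still $m'$-accurate.

By Lemma 5(ii), each closed interval $I\subset(-1,1)$ contains the rescaled positions $s$ of at least $(\varsigma(I)-o(1))\ell$ heavy atoms. Each of them consists of at least $N^{1-s^2}\ell^{-3}\ge2$ classes, so it is an unresolved group.

**5.** Letting $I$ increase to $(-1,1)$ gives $g\ge(1-o(1))\ell$. With step 3 this proves (a). The lower bounds of step 4 now account for all but $o(g)$ of the groups. This proves the semicircle law in (b), and shows that all but $o(g)$ groups are heavy. With step 1 it proves (c). ∎

*Proof of Theorem 3.* By (8) and Proposition 6, a maximizer of (7) has $\Gamma(q)\le\omega^{2m}$.

Let $\mathcal I_s$ be the Fisher information of $\pi^s$ relative to $\mathcal N(c,1-r+s)$. De Bruijn's identity $\frac{d}{ds}L_s=-\frac12\mathcal I_s$ gives

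$$(1-r)\,\Theta(\pi)=\int_0^a\Big(\frac{1-r+s}2\,\mathcal I_s-L_s\Big)ds .$$

The integrand is the deficit in the Gaussian logarithmic Sobolev inequality. We use the stability theorem of [17, Corollary 1.2]. Applied to the square root of a density and rescaled, it says that this deficit is at least a positive absolute constant times the squared Hellinger distance from $\pi^s$ to the family $\{\mathcal N(c,1-r+s):c\in\mathbb R\}$.

Fix a small $\eta\in(0,a)$. It follows that there are $s\in(0,\eta)$ and centers $c_i$, equal for identical classes, with

$$\sum_ip_i\,\mathrm{Hel}^2\big(\pi_i^s,\mathcal N(c_i,1-r+s)\big)\le C\omega^{2m}/\eta .$$

Squared Hellinger distance is jointly convex. So the same bound holds between $\sum p_i\pi_i^s=\mathcal N(0,1+s)$ and $\sum p_i\,\mathcal N(c_i,1-r+s)$.

After rescaling by $\sqrt{1+s}$, the latter is a mixture of the kind in section 2.1, with parameter $\hat r=r/(1+s)$. Its mixing measure $\hat\mu$ has at most one atom for each distinct class. Since $d\log\omega/d\log r=1/\kappa$, the corresponding $\hat\omega$ is at least $\omega^{1+C\eta}$. Thus $\mathcal H(\hat\mu)\le\hat\omega^{\lfloor(1-C\eta)m\rfloor}$ for large $N$, with $C$ independent of $\eta$.

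Lemma 5, with $I=[-1,1]$, shows that $\hat\mu$ has at least $(1-C\eta-o(1))\ell$ atoms. Let $\eta\to0$. ∎

We have not proved a matching upper bound for (7). Its classes are not exact translates of one kernel, so step 3 does not apply. For (1), we have bounded the number of resolved classes but have not found its asymptotics.

## References

[1] A. E. Parker, T. Gedeon, and A. G. Dimitrov. Annealing and the rate distortion problem. In *Advances in Neural Information Processing Systems*, volume 15. MIT Press, 2003.

[2] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86:2210–2239, 1998.

[3] A. E. Parker, A. G. Dimitrov, and T. Gedeon. Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory*, 56, 2010.

[4] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory*, 40, 1994.

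[5] W. Gautschi and H. Yanagiwara. On Chebyshev-type quadratures. *Math. Comp.*, 28, 1974.

[6] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory*, 66, 2020.

[7] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint, 2020.

[8] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. The 48th Allerton Conference on Communication, Control, and Computing, 2010.

[9] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[10] T. Karvonen, C. J. Oates, and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.*, 90, 2021.

[11] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

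[12] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 12, 1961.

[13] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[14] D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.*, 367, 2015.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[16] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[17] J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank, and M. Loss. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. arXiv:2209.08651, version of July 2023.
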